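# THE EXACT PRICE OF BACKWARD ADAPTATION IN ON-LINE PCA AND TRANSFORM CODING OF GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A backward adaptive coder must learn the principal components from the coefficients that it transmits. We determine the least total cost of this learning, including its leading constant, over all such coders with linear transforms. The source emits $n$ i.i.d. zero-mean Gaussian vectors of fixed dimension $N$, whose correlation matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. The length $n$ is known and tends to infinity, and optimality is in the local minimax sense.

If $K<N$ unquantized coefficients are sent and $\lambda_K>\lambda_{K+1}$, the optimal excess distortion is $C\sqrt n$, where $C$ is the value of an explicit convex program. For $K=1$, $C=\sum_{j>1}\sqrt{2\lambda_1\lambda_j}$.

For entropy coding, with quantization modeled by a Gaussian test channel, we find the excess over Shannon's rate-distortion Lagrangian at every water level $\theta<\lambda_1$ that is not an eigenvalue. It grows as $\log n$ if $\theta<\lambda_N$ and as $\sqrt n$ if $\theta>\lambda_N$. Both constants are identified, and one rule attains them without knowing the source.

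## 1. INTRODUCTION

Transform coding represents a vector $x\in\mathbb R^N$ by coefficients $y=W^Tx$. If the correlation matrix $R$ is known, the $K$ columns of $W$ are taken to be its principal components (PCs). Otherwise they can be learned by an on-line rule $W_{t+1}=W_t+\beta_t\Delta W_t$. Tanaka [1] brought the weighted subspace rules of Oja and Xu into the family

$$\Delta W=xy^TD^{-p}-Wyy^TD^{1-p},\tag{1}$$

where $D$ is diagonal, and used it for backward adaptation. In this mode the rule is fed with the received coefficients $\hat y$ and the reconstruction $\hat x=W\hat y$. The decoder can then repeat every update without side information.

After this substitution, however, the right side of (1) is $W$ times a $K\times K$ matrix. For $K<N$ the columns never leave their initial span. A coder that drops components must deliberately move away from its best guess in order to learn, and this costs distortion. We ask how much the best possible rule loses.

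Earlier work falls into three groups.

The first concerns coding. Goyal, Zhuang and Vetterli [2] proved convergence results for backward adaptation of a full transform, and Mary and Slock [3] analyzed particular schemes at high rate. Zamir and Rose [4] argued that explicit exploration is necessary at high distortion; see also [5].

The second concerns PCA with partial feedback. For one direction and adversarial data, the minimax regret is of order $\sqrt{Nn}$ up to logarithmic factors [6, 7]. For estimating one eigenvector from two adaptive measurements of each Gaussian vector, the error is known up to a constant factor [8].

The third concerns exploration in general. Bounding Fisher information by regret and applying the van Trees inequality [9] is an established way to obtain the order $\sqrt n$ [10]. Concentrating the exploration at the start is studied in [11], and a sharp constant for a scalar identification model is obtained in [12].

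To our knowledge, the optimal cost of backward adaptive transform coding has not been determined. We first define a class of coders that permits arbitrary updates. We then give its optimal excess cost, for every $K$ and $N$, as a function of the spectrum. The main step is to evaluate all past decisions at the *final* posterior mean of $R$. This separates the cost of exploration from the cost of estimation error with no loss in the constant. Finally, we evaluate the formulas for the test matrix of [1].

## 2. BACKWARD ADAPTIVE CODERS AND THEIR EXCESS COST

Let $x_1,\dots,x_n$ be independent with law $\mathcal N(0,R)$, where $R\succ0$ is unknown and $N\ge2$. At time $t$, a *coder* selects a triple $a_t=(W_t,B_t,\Sigma_t)$. This may be any measurable function of $n$, a shared random seed, and $y_1,\dots,y_{t-1}$. The decoder receives $y_t$ and outputs $\hat x_t=B_ty_t$. We treat two settings together.

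- **Zonal coding.** A number $1\le K<N$ is fixed, $W$ is $N\times K$ of full rank, and $y=W^Tx$. The cost is $\ell(a;R)=E\|x-By\|^2$. We put $\theta=0$, and $\Sigma$ is not used.

- **Entropy coding.** A water level $\theta>0$ is fixed, $W$ is any $N\times N$ matrix, and $y=W^Tx+z$ with independent noise $z\sim\mathcal N(0,I)$. The entropy coder uses the model $\mathcal N(0,\Sigma)$, $\Sigma\succ0$. The cost is distortion plus $2\theta$ times the rate in nats:
$$\ell(a;R)=E\|x-By\|^2+2\theta\,E\,\mathrm{KL}\big(\mathcal N(W^Tx,I)\,\|\,\mathcal N(0,\Sigma)\big).$$
Here $K$ denotes the number of eigenvalues of $R$ above $\theta$.

The second setting is the usual Gaussian idealization of entropy-coded dithered quantization [13]. Column norms of $W$ act as inverse step sizes, and a zero column drops a coefficient.

In both settings $\ell(a;R)$ is **affine in $R$**. Put $L(R)=\min_a\ell(a;R)$ and define the *excess cost*

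$$\rho_n(R)=E\sum_{t=1}^n\big[\ell(a_t;R)-L(R)\big].\tag{2}$$

In zonal coding we call $R$ *regular* if $\lambda_K>\lambda_{K+1}$. In entropy coding we call it regular if $\lambda_1>\theta$ and $\theta$ is not an eigenvalue. Other repeated eigenvalues are allowed.

### 2.1. Cost of a Fixed Transform

Let $S$ be the covariance of $y$, that is, $W^TRW$ or $W^TRW+I$. Define

$$\Pi=\Pi(W,R)=R^{1/2}WS^{-1}W^TR^{1/2},$$

written in an ordered eigenbasis of $R$. As $W$ varies, $\Pi$ ranges over a set $\mathcal P$. This is the set of rank-$K$ orthogonal projections in zonal coding, and $\{0\preceq\Pi\prec I\}$ in entropy coding.

For given $W$, the best choices are the *matched* ones, $B=RWS^{-1}$ and $\Sigma=S$. Their cost is

$$\operatorname{tr}[R(I-\Pi)]-\theta\log\det(I-\Pi)=L(R)+e(\Pi;\lambda),\tag{3}$$

which defines $e$. The logarithmic term is absent when $\theta=0$.

Put $\pi_i=1-\theta/\lambda_i$ for $i\le K$, and $\Pi^*=\operatorname{diag}[\pi_1,\dots,\pi_K,0,\dots,0]$. Subtracting from (3) its value at $\Pi^*$ gives, in the two settings respectively,

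$$e(\Pi;\lambda)=\sum_{i\le K}\lambda_i(1-\Pi_{ii})-\sum_{j>K}\lambda_j\Pi_{jj},\tag{4}$$

$$e(\Pi;\lambda)=\theta(\operatorname{tr}T-\log\det T-N)+\sum_{j>K}(\theta-\lambda_j)\Pi_{jj},\tag{5}$$

where $T=(I-\Pi^*)^{-1/2}(I-\Pi)(I-\Pi^*)^{-1/2}$. Both expressions are nonnegative, so $\Pi^*$ is indeed optimal. Thus

$$L(R)=\operatorname{tr}R-F(R),\qquad F(R)=\sum_{i\le K}\Big(\lambda_i-\theta-\theta\log\frac{\lambda_i}{\theta}\Big).$$

In zonal coding $L$ is the PCA error. In entropy coding it is Shannon's Lagrangian, given by reverse water-filling.

### 2.2. The Exact Law

Define

$$J_{ij}(\Pi)=\Pi_{ii}\Pi_{jj}+\Pi_{ij}^2,\qquad \kappa_{ij}=\frac{\pi_i\lambda_i\lambda_j}{\lambda_i-\lambda_j}\qquad(i\le K<j).$$

The Fisher information in $y$ about the $(i,j)$ entry of $R$ is $J_{ij}/(\lambda_i\lambda_j)$. A *design* is a finite measure $\mu$ on $\mathcal P$. For $K<N$ put

$$C(R)=\inf_\mu\Big\{\int e(\Pi;\lambda)\,d\mu+\sum_{i\le K<j}\frac{\kappa_{ij}}{\int J_{ij}\,d\mu}\Big\}.\tag{6}$$

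For $K=N$, which occurs only in entropy coding, put

$$\Gamma(R)=\theta\sum_{1\le i\le j\le N}\frac{\lambda_i\lambda_j}{(\lambda_i-\theta)(\lambda_j-\theta)}.\tag{7}$$

Let $s_n(R)=C(R)\sqrt n$ if $K<N$, and $s_n(R)=\Gamma(R)\log n$ if $K=N$. The main result is as follows.

**Theorem 1** *In each of the two settings, the following hold.*

*(a) For every sequence of coders and every nonempty open set $\mathcal U$ of regular matrices,*
$$\liminf_{n\to\infty}\ \sup_{R\in\mathcal U}\frac{\rho_n(R)}{s_n(R)}\ge1.$$
*If $K<N$ on $\mathcal U$, this remains true when each $\hat x_t$ may be an arbitrary function of the seed and all of $y_1,\dots,y_n$.*

*(b) There is one sequence of coders such that, for every compact set $\mathcal K$ of regular matrices,*
$$\limsup_{n\to\infty}\ \sup_{R\in\mathcal K}\frac{\rho_n(R)}{s_n(R)}\le1.$$

In entropy coding, the price therefore changes from $\log n$ to $\sqrt n$ at the distortion $N\lambda_N$, where the first component is dropped. This gives a quantitative form, for Gaussian vectors, to the observation in [4]. As $\theta\to0$, the excess in nats, $\Gamma\log n/(2\theta)$, approaches $\frac12\log n$ for each of the $N(N+1)/2$ parameters. This is Rissanen's redundancy for lossless coding [14].

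### 2.3. Evaluation of the Constant

**Theorem 2** *Let $R$ be regular with $K<N$.*

*(a) In zonal coding,*
$$C(R)=\sum_{j>K}\ \min_{p\in[0,\infty)^K}\ \sum_{i\le K}\Big[(\lambda_i-\lambda_j)p_i+\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)(p_i+\sum_kp_k)}\Big].\tag{8}$$
*If $K=1$ or $\lambda_{K-1}\ge2\lambda_K$, then*
$$C(R)=\sum_{j>K}\Big[2\lambda_K\lambda_j+4(\lambda_K-\lambda_j)\sum_{i<K}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}\Big]^{1/2}.\tag{9}$$

*(b) In entropy coding, $\sqrt{2\pi_K}\,Q\le C(R)\le2Q$, where*
$$Q=\sum_{j>K}\Big[(\theta-\lambda_j)\sum_{i\le K}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}\Big]^{1/2}.$$

In (8), $p_i$ measures the total squared angle by which the $i$th PC is turned toward the $j$th, in whitened coordinates. In the case (9) only the weakest retained PC is turned. Its correlations with the other coefficients reveal the errors in all of them.

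## 3. PROOFS

Matrix norms are Frobenius norms. The letter $c$ denotes constants that may change from line to line. They depend on $N$, $\theta$ and a compact set of regular matrices, but not on $n$, the coder, or the small number $\varepsilon$.

### 3.1. Preliminaries

The function $L$ is a minimum of affine functions, so $F$ is convex. It is smooth near regular matrices. Let $a^*(R')$ be an optimal triple for a regular $R'$. The affine function $\ell(a^*(R');\cdot)$ is tangent to $L$ at $R'$, so

$$\ell(a^*(R');R)-L(R)=d(R,R'):=F(R)-F(R')-\langle\nabla F(R'),R-R'\rangle.\tag{10}$$

For $g$ smooth near the spectrum, the second derivative of $\operatorname{tr}g(R)$ along $\Delta$ is $\sum_{a,b}g'[\lambda_a,\lambda_b]\Delta_{ab}^2$. Here brackets denote a divided difference and entries are taken in an eigenbasis [15, Ch. V]. Hence

$$\tfrac12F''(R)[\Delta,\Delta]=\sum_{i\le K<j}\frac{\kappa_{ij}\Delta_{ij}^2}{\lambda_i\lambda_j}+\frac\theta2\sum_{i,k\le K}\frac{\Delta_{ik}^2}{\lambda_i\lambda_k}.\tag{11}$$

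**Lemma 1** *(a) For $i\le K<j$, we have $J_{ij}(\Pi)\le2\Pi_{jj}\le c\,e(\Pi;\lambda)$. In entropy coding, also $\|\Pi-\Pi^*\|^2\le c\,e(\Pi;\lambda)$.*

*(b) Let two regular spectra $\lambda,\lambda'$ differ by at most a sufficiently small $\varepsilon$, with $K<N$. Each $\Pi\in\mathcal P$ can be mapped measurably to some $\Pi'\in\mathcal P$ such that*
$$e(\Pi';\lambda')\le(1+c\varepsilon)e(\Pi;\lambda),\qquad |J_{ij}(\Pi')-J_{ij}(\Pi)|\le c\varepsilon\,e(\Pi;\lambda).$$

*Proof.* Write $e=e(\Pi;\lambda)$. The first inequality in (a) follows from $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$ and $\Pi_{ii}\le1$.

In zonal coding, $\sum_{i\le K}(1-\Pi_{ii})=\sum_{j>K}\Pi_{jj}$. Hence (4) gives $e\ge(\lambda_K-\lambda_{K+1})\sum_{j>K}\Pi_{jj}$. This proves (a), and also (b) with $\Pi'=\Pi$.

In entropy coding, (a) follows from (5), since the eigenvalues of $T$ lie in $(0,\lambda_1/\theta]$. For (b), define $\Pi^\circ$ by $I-\Pi^\circ=V(I-\Pi)V$. Here $V$ is diagonal, with entries $\sqrt{\lambda_i/\lambda_i'}$ for $i\le K$ and $1$ otherwise.

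The pair $(\Pi^\circ,\lambda')$ has the same $T$ as $(\Pi,\lambda)$. In blocks of sizes $K$ and $N-K$, the lower diagonal block is unchanged. The upper one changes by $O(\varepsilon)$, and the off-diagonal block changes by a relative amount $O(\varepsilon)$. So $\Pi^\circ\prec I$ satisfies both inequalities in (b).

It remains to restore positivity. If $e$ is below a small constant, the upper block is uniformly positive definite by (a), and its Schur complement changes by $O(\varepsilon e)$. Otherwise $\|\Pi^\circ-\Pi\|\le c\varepsilon e$. In both cases $\Pi^\circ\succeq-\delta I$ with $\delta=c\varepsilon e$. Take $\Pi'=(\Pi^\circ+\delta I)/(1+\delta)$. This changes each entry by $O(\delta)$ and increases (3) by at most $\theta N\delta$. ∎

By (a), $C(R)>0$. A design with one atom of positive diagonal shows that $C$ is locally bounded. Nearly optimal designs therefore satisfy $\int e\,d\mu\le c$ and $\int J_{ij}\,d\mu\ge1/c$. Applying (b) to them shows that $C$ is locally Lipschitz.

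### 3.2. An Inequality for the Posterior

Fix $R_0\in\mathcal U$. Give $R$ a prior density $\varphi^2$, where $\varphi$ is smooth, positive in the open ball of radius $\varepsilon$ about $R_0$, and zero outside. Take $\varepsilon$ small enough that the ball lies in $\mathcal U$.

In Sections 3.2–3.4, expectations include the prior, and $\rho=E\rho_n(R)$. Unmarked $\lambda_i,\pi_i,\kappa_{ij}$ belong to $R_0$. Let $\mathcal Y_m$ be generated by the seed and $y_1,\dots,y_m$, and let $\bar R_m=E[R\mid\mathcal Y_m]$.

Evaluate $S_t$ and $\Pi_t$ at $W_t$ and the true $R$. By (3),

$$E\sum_te(\Pi_t;\lambda(R))\le\rho.\tag{12}$$

Put $G_t=W_tS_t^{-1/2}$, $\xi_t=S_t^{-1/2}y_t$, and $A_t(H)=G_t^THG_t$. Then $G_tG_t^T=R^{-1/2}\Pi_tR^{-1/2}$, so $\|G_t\|\le c$. Given $R$ and the past, $\xi_t$ is standard Gaussian. Define the bilinear form

$$Z_m(H,H')=\sum_{t\le m}\operatorname{tr}\big[A_t(H)A_t(H')(\xi_t\xi_t^T-I)\big].$$

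We need a version of the van Trees inequality in which the direction is chosen after seeing the data.

**Lemma 2** *Let the symmetric matrix $H$ and the linear functional $h$ be $\mathcal Y_m$-measurable, with norms at most $2$ and $h(H)=1$. Then*
$$\frac1{E\,[h(R-\bar R_m)^2]}\le c_\varepsilon+\frac12E\sum_{t\le m}\|A_t(H)\|^2+EZ_m(H,H),$$
*where $c_\varepsilon$ depends only on the prior.*

*Proof.* The posterior density $q$ is proportional to $\varphi^2\prod_{t\le m}\mathcal N(y_t;0,S_t)$. It is the square of a smooth function of compact support. With the data fixed, integration by parts gives
$$\int h(R-\bar R_m)\,\partial_Hq=-1,\qquad\int q\,(\partial_H\log q)^2=-\int q\,\partial_H^2\log q.$$
Averaging over the data and applying Cauchy–Schwarz yields
$$1\le E[h(R-\bar R_m)^2]\ E[-\partial_H^2\log q].$$
The prior contributes at most $c_\varepsilon$, since $\varphi^2|\partial_H^2\log\varphi^2|$ is bounded uniformly in $H$. Observation $t$ contributes $\xi_t^TA_t(H)^2\xi_t-\frac12\|A_t(H)\|^2$. Summing proves the claim. ∎

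### 3.3. Lower Bound When Components Are Dropped

Let $K<N$. We may assume $\rho\le(C(R_0)+1)\sqrt n$, since otherwise the desired bound already holds. Write $\bar R=\bar R_n$, with spectrum $\bar\lambda$ and a measurable ordered eigenbasis $\bar u_a$. Put $\bar\Pi_t=\Pi(W_t,\bar R)$ and $\Delta_{ij}=\bar u_i^T(R-\bar R)\bar u_j$.

*Step 1: Separating the two costs.* Every $a_t$ is $\mathcal Y_n$-measurable and $\ell$ is affine. Thus $E[\ell(a_t;R)\mid\mathcal Y_n]=\ell(a_t;\bar R)$, and

$$\begin{aligned}\rho&=E\sum_t[\ell(a_t;\bar R)-L(\bar R)]+nE[L(\bar R)-L(R)]\\&\ge E\sum_te(\bar\Pi_t;\bar\lambda)+nE\,d(R,\bar R).\end{aligned}\tag{13}$$

*Step 2: The estimation cost.* In the basis $\bar u_a$, write $R=R_d+\Delta_o$. Here $R_d$ is block diagonal and $\Delta_o$ consists of the off-diagonal blocks. Since $\nabla F(\bar R)$ is diagonal,
$$d(R,\bar R)=d(R_d,\bar R)+F(R)-F(R_d)\ge F(R)-F(R_d).$$
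The function $s\mapsto F(R_d+s\Delta_o)$ is even, by conjugation with $\operatorname{diag}[I,-I]$. Taylor's formula and (11) therefore give

$$d(R,\bar R)\ge(1-c\varepsilon)\sum_{i\le K<j}\frac{\kappa_{ij}\Delta_{ij}^2}{\lambda_i\lambda_j}.\tag{14}$$

*Step 3: The information.* For $i\le K<j$, apply Lemma 2 with $m=n$, $H=\bar u_i\bar u_j^T+\bar u_j\bar u_i^T$, and $h(M)=\bar u_i^TM\bar u_j$.

Let $\bar S_t$ be $S_t$ evaluated at $\bar R$. Then $G_tG_t^T\preceq(1+c\varepsilon)W_t\bar S_t^{-1}W_t^T$. Since $M\mapsto\operatorname{tr}(MHMH)$ is increasing on positive semidefinite matrices,

$$\tfrac12\|A_t(H)\|^2\le(1+c\varepsilon)\frac{J_{ij}(\bar\Pi_t)}{\lambda_i\lambda_j}.\tag{15}$$

The term $Z_n(H,H)$ need not have mean zero, because $H$ depends on all the data. Expand $H$ in the matrices $H^{ab}=u_au_b^T+u_bu_a^T$, $a\le b$, built from an ordered eigenbasis of the true $R$. All coefficients are bounded. The principal projections of $R$ and $\bar R$ differ by $O(\varepsilon)$, so the coefficients are $O(\varepsilon)$ unless $a\le K<b$.

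Given $R$, each $Z_m(H^{ab},H^{a'b'})$ is a martingale in $m$. Hence
$$E\big[Z_n(H^{ab},H^{a'b'})^2\big]\le c\,E\sum_t\|A_t(H^{ab})\|^2\|A_t(H^{a'b'})\|^2\le cn.$$
If $a\le K<b$, then $\|A_t(H^{ab})\|^2\le cJ_{ab}(\Pi_t)$. By Lemma 1(a) and (12), the bound then improves to $c\rho$. The same holds if $a'\le K<b'$. Summing the finitely many terms gives

$$E|Z_n(H,H)|\le c\big(\sqrt\rho+\varepsilon^2\sqrt n\big).\tag{16}$$

*Step 4: Comparison with a design.* Use Lemma 1(b) to map $\bar\Pi_t$ to $\Pi_t'$, passing from $\bar\lambda$ to $\lambda$. Let $\mu$ be $n^{-1/2}$ times the sum of the laws of $\Pi_1',\dots,\Pi_n'$.

By (13), $E\sum_te(\bar\Pi_t;\bar\lambda)\le c\sqrt n$. Lemmas 1 and 2 with (15) and (16) now give, for all large $n$,
$$\frac{\lambda_i\lambda_j}{E\Delta_{ij}^2}\le\sqrt n\Big(\int J_{ij}\,d\mu+c\varepsilon\Big).$$
Substituting into (13) and (14), we obtain
$$\frac\rho{\sqrt n}\ge(1-c\varepsilon)\Big[\int e\,d\mu+\sum_{i\le K<j}\frac{\kappa_{ij}}{\int J_{ij}\,d\mu+c\varepsilon}\Big].$$
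Adding to $\mu$ a fixed atom with positive diagonal and mass $O(\varepsilon)$ supplies the extra $c\varepsilon$ in every denominator, at cost $O(\varepsilon)$. Thus $\rho/\sqrt n\ge C(R_0)-c\varepsilon$.

A supremum is at least a prior average, and $C$ is continuous. Letting $\varepsilon\to0$ proves Theorem 1(a) for the decoders $B_ty_t$.

*Step 5: Arbitrary decoders.* Let $B_t(R)=RW_tS_t^{-1}$. Later coefficients depend on $x_t$ only through $y_t$, so $E[x_t\mid R,\mathcal Y_n]=B_t(R)y_t$. The best decoder under the prior is therefore $\bar B_ty_t$, where $\bar B_t=E[B_t(R)\mid\mathcal Y_n]$.

Steps 1–4 used only that $B_t$ is $\mathcal Y_n$-measurable. They therefore bound the prior average of (2) formed with the triples $(W_t,\bar B_t,\Sigma_t)$. The actual excess cost differs from this average by

$$E\sum_t\operatorname{tr}\big[U_t(\xi_t\xi_t^T-I)U_t^T\big],\qquad U_t=(\bar B_t-B_t(R))S_t^{1/2}.\tag{17}$$

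For $R'$ in the prior's support,
$$B_t(R')S_t^{1/2}=R'G_t\big(I+G_t^T(R'-R)G_t\big)^{-1}.$$
Expand in powers of $R'-R$ and average $R'$ over the posterior. This gives $U_t=\sum_{k\ge1}U_{t,k}(M_k)$. The tensor $M_k=\int(R'-R)^{\otimes k}q(R')\,dR'$ does not depend on $t$ and has norm at most $(2\varepsilon)^k$. The linear map $U_{t,k}$ depends only on $R$ and $W_t$, and its entries are at most $c^k$.

The $(k,k')$ term of the sum in (17) is thus a bilinear form in $M_k,M_{k'}$. It has at most $c^{k+k'}$ coefficients, each a martingale sum with $L^2$ norm at most $c^{k+k'}\sqrt n$. Hence (17) is bounded in absolute value by
$$\sum_{k,k'\ge1}(c\varepsilon)^{k+k'}\sqrt n\le c\varepsilon^2\sqrt n.$$
This is absorbed in the error of Step 4. ∎

### 3.4. Lower Bound When All Components Are Sent

Let $K=N$. We may assume $\rho\le\log^2n$. Work in a fixed eigenbasis of $R_0$. Conditioning on $\mathcal Y_{t-1}$ as in (13), and using (11), we have

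$$E[\ell(a_t;R)-L(R)]\ge(1-c\varepsilon)\frac\theta2\sum_{i,j}\frac{E(R-\bar R_{t-1})_{ij}^2}{\lambda_i\lambda_j}.\tag{18}$$

Apply Lemma 2 with $h(M)=M_{ij}$, where $H$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. This $H$ is deterministic, so $EZ_{t-1}(H,H)=0$. Writing $\delta_{ij}$ for the Kronecker delta, Lemma 1(a) gives
$$\tfrac12\|A_s(H)\|^2\le\frac{\pi_i\pi_j}{(1+\delta_{ij})\lambda_i\lambda_j}+c\varepsilon+c\sqrt{e(\Pi_s;\lambda(R))}.$$
By (12), the expected sum of the last term over $s<t$ is at most $c\sqrt{t\rho}$. This is $o(t)$ uniformly for $t\ge\log^3n$.

For such $t$ and large $n$, (18) is therefore at least
$$(1-c\varepsilon)\frac\theta{2t}\sum_{i,j}\frac{1+\delta_{ij}}{\pi_i\pi_j}=(1-c\varepsilon)\frac{\Gamma(R_0)}t.$$
Summing over $t$ and letting $\varepsilon\to0$ completes the proof of Theorem 1(a). ∎

### 3.5. An Optimal Rule

Fix a compact set $\mathcal K$ of regular matrices and a number $\eta>0$. Constants may now depend on both. Split $\mathcal K$ into the compact parts $\mathcal K_0$, where $K=N$, and $\mathcal K_1$, where $K<N$. By enlarging $\mathcal K$ we may assume that $\mathcal K_1$ is nonempty. Let $\mathcal K_1'$ be a compact regular neighborhood of $\mathcal K_1$ on which $K<N$.

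Finitely supported designs approach the infimum in (6), because its integrals can be approximated by finite sums. By Lemma 1(b) and a finite covering, we can assign measurably to each $R\in\mathcal K_1'$ a design $\mu_R$ with objective at most $C(R)+\eta$. The number of atoms, their masses and their costs $e$ are at most $c$, and $\int J_{ij}\,d\mu_R\ge1/c$.

The rule has four stages.

**Stage 1: Initial estimate.** This stage lasts $\lceil n^{2/5}\rceil$ steps and produces an estimate $\hat R$.

In zonal coding, take $B=0$. Let the first column $w$ of $W$ cycle through all sums of two standard basis vectors, possibly equal. The values $w^TRw$ determine $R$ linearly, so the empirical mean squares give an unbiased $\hat R$.

In entropy coding, choose a set $\mathcal G=\{(\theta+\gamma)I\preceq R\preceq\gamma^{-1}I\}$, $\gamma>0$, with $\mathcal K_0$ in its nonempty interior. At time $t$ use $a^*(R_t)$, where $R_t$ is the point of $\mathcal G$ nearest to $\hat R_{t-1}$, and $\hat R_0=I$. Thus $W_tW_t^T=\theta^{-1}I-R_t^{-1}$. Update by

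$$\hat R_t=\frac1t\sum_{s\le t}W_s^{-T}(y_sy_s^T-I)W_s^{-1}.\tag{19}$$

If the estimate $\hat R$ at the end of the stage satisfies $\hat R\succ\theta I$, continue this recursion until time $n$ and omit the other stages.

**Stage 2: Probing.** If $\hat R\notin\mathcal K_1'$, replace it by a fixed element of $\mathcal K_1'$. From now on, use the eigenbasis of $\hat R$ and its values of $K$ and $\pi_i$.

For each atom $\Pi$ of $\mu_{\hat R}$, of mass $m$, spend $\lceil m\sqrt n\rceil$ steps. At each step draw a diagonal matrix $\Omega_t$ of independent fair signs. Choose $W_t$ so that $\Pi(W_t,\hat R)=P_t:=\Omega_t\Pi\Omega_t$, and match $B_t,\Sigma_t$ to $\hat R$.

**Stage 3: Refinement.** Use $a^*(\hat R)$ for $m_3=\lceil n^{3/5}\rceil$ steps.

**Stage 4: Final transform.** Put $v_t=\hat R^{-1/2}\hat x_t$. Define a symmetric matrix $\hat X$, with zero lower diagonal block, by

$$\hat X_{ij}=\frac{\sum_{\text{Stage 2}}(v_tv_t^T-P_t)_{ij}}{\sum_{\text{Stage 2}}J_{ij}(P_t)},\qquad\hat X_{ik}=\frac{\sum_{\text{Stage 3}}(v_tv_t^T-\Pi^*)_{ik}}{m_3\pi_i\pi_k},\tag{20}$$

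for $i,k\le K<j$. Set $\tilde R=\hat R+\hat R^{1/2}\hat X\hat R^{1/2}$. For the remaining steps use $a^*(\tilde R)$ if $\tilde R\in\mathcal K_1'$, and $a^*(\hat R)$ otherwise.

*Analysis of Stage 1.* Each summand of (19) has conditional mean $R$ and bounded moments of every order. Burkholder's inequality gives $\hat R_t-R=O(t^{-1/2})$ in every $L^p$. In both settings, therefore, $\hat R-R=O(n^{-1/5})$ in every $L^p$.

In particular, the probability of choosing the wrong branch is $O(n^{-2})$. For $R\in\mathcal K_1$, so is the probability of replacing $\hat R$. Every step of the rule has bounded cost $\ell$, so these events are negligible.

*The case $R\in\mathcal K_0$.* In an eigenbasis of $R$, the conditional covariance of $W_t^{-T}y_t$ is
$$R+(W_tW_t^T)^{-1}=\operatorname{diag}[\lambda_i/\pi_i]+O(\|R_t-R\|).$$
For the uninterrupted recursion, orthogonality of martingale increments gives
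$$E(\hat R_t-R)_{ij}^2=\frac{(1+\delta_{ij})\lambda_i\lambda_j}{\pi_i\pi_j\,t}+O(t^{-3/2}).$$
By (10) and (11), step $t$ has expected excess $\Gamma(R)/t+O(t^{-3/2})$. Hence $\rho_n(R)\le\Gamma(R)\log n+O(1)$.

*The case $R\in\mathcal K_1$.* Stage 1 costs $O(n^{2/5})$. By (10), Stage 3 has excess $O(n^{3/5}n^{-2/5})$.

For a triple matched to $\hat R$, the gradient of $\ell(a;\cdot)$ is $(I-BW^T)^T(I-BW^T)+\theta W\Sigma^{-1}W^T$. It is bounded, since $BW^T=\hat R^{1/2}P_t\hat R^{-1/2}$ and $W\Sigma^{-1}W^T=\hat R^{-1/2}P_t\hat R^{-1/2}$. Sign changes preserve $e$ and $J_{ij}$. The excess in Stage 2 is therefore

$$\sqrt n\,E\!\int e(\Pi;\hat\lambda)\,d\mu_{\hat R}+O(n^{3/10}).\tag{21}$$

Now condition on Stage 1 and put $X=\hat R^{-1/2}(R-\hat R)\hat R^{-1/2}$. The steps of Stages 2 and 3 are then independent. Given the signs, $v_t$ is centered Gaussian with covariance $P_t+P_tXP_t$, where $P_t=\Pi^*$ in Stage 3.

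For $i\le K<j$, averaging over the signs gives
$$E(P_tXP_t)_{ij}=J_{ij}(\Pi)X_{ij}.$$
Thus all other unknown entries cancel, and both estimates in (20) are unbiased. The Gaussian fourth-moment formula gives $E(v_tv_t^T-P_t)_{ij}^2=J_{ij}(\Pi)+O(\|X\|)$. Consequently,

$$E\big[(\hat X_{ij}-X_{ij})^2\mid\hat R\big]\le\frac{1+c\|X\|}{\sqrt n\int J_{ij}\,d\mu_{\hat R}},\qquad E(\hat X_{ik}-X_{ik})^2=O(n^{-3/5}).\tag{22}$$

Moment bounds for independent sums also give $\tilde R-R=O(n^{-1/5})$ in every $L^p$. By Taylor's formula, each step of Stage 4 has excess at most
$$\tfrac12F''(\hat R)[R-\tilde R,R-\tilde R]+c\big(\|R-\hat R\|+\|R-\tilde R\|\big)^3.$$
When the errors are not small, this inequality holds because the cost is bounded.

The cubic term has mean $O(n^{-3/5})$. The lower diagonal block, which we did not refine, does not occur in (11). Combining (11), (21) and (22), we obtain
$$\rho_n(R)\le\sqrt n\,E[C(\hat R)+\eta]+O(n^{2/5})\le(C(R)+\eta)\sqrt n+O(n^{2/5}).$$

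All estimates are uniform on $\mathcal K$. Finally, exhaust the regular matrices by increasing compact sets whose interiors cover them. For the $m$th set, choose $\eta$ and then an increasing threshold $n_m$ so that $\rho_n/s_n\le1+1/m$ there for $n\ge n_m$. Using the $m$th rule when $n_m\le n<n_{m+1}$ proves Theorem 1(b). ∎

### 3.6. Proof of Theorem 2

(a) Let $\Pi$ be a projection of rank $K$. Since $\Pi$ and $I-\Pi$ are idempotent, the numbers
$$\alpha_i=1-\Pi_{ii}-\sum_{j>K}\Pi_{ij}^2,\qquad\beta_j=\Pi_{jj}-\sum_{i\le K}\Pi_{ij}^2\qquad(i\le K<j)$$
are nonnegative. Since $\operatorname{tr}\Pi=K$, they have a common sum $s$.

Put $p_{ij}=\Pi_{ij}^2+\alpha_i\beta_j/s$, omitting the last term if $s=0$. The row sums of $p$ are $1-\Pi_{ii}$ and its column sums are $\Pi_{jj}$. Hence

$$e(\Pi;\lambda)=\sum_{i\le K<j}(\lambda_i-\lambda_j)p_{ij},\qquad J_{ij}(\Pi)\le p_{ij}+\sum_kp_{kj}.\tag{23}$$

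Integration against $\mu$ shows that $C(R)$ is at least the right side of (8).

Conversely, given $p_{ij}\ge0$, put $Y_{ji}=\sqrt{p_{ij}}$. Place mass $\tau^{-2}$ on the projection onto the column space of $\begin{bmatrix}I\\\tau Y\end{bmatrix}$. As $\tau\to0$, the integrals of $e$ and $J_{ij}$ tend to the right sides in (23). This proves (8).

Fix $j$. At a minimizer in (8), put $g_i=\kappa_{ij}/(p_i+\sum_kp_k)^2$ and $g=\sum_ig_i$. The optimality conditions are $\lambda_i-\lambda_j\ge g_i+g$, with equality if $p_i>0$. So $p_i>0$ implies
$$\lambda_i-\lambda_j\le2g<2(\lambda_K-\lambda_j).$$
Under the hypothesis of (9), only $p_K$ can be positive. Minimizing over this one variable gives (9).

(b) Put $r_j=\int\Pi_{jj}\,d\mu$. By (5) and Lemma 1(a), the objective in (6) is at least
$$\sum_{j>K}\Big[(\theta-\lambda_j)r_j+\frac{\sum_{i\le K}\kappa_{ij}}{2r_j}\Big]\ge\sqrt{2\pi_K}\,Q.$$
For the upper bound, place mass $1/\tau$ on $\Pi^*+\tau\operatorname{diag}[0,\dots,0,r_{K+1},\dots,r_N]$ and let $\tau\to0$. Then $\int e\,d\mu\to\sum_j(\theta-\lambda_j)r_j$ and $\int J_{ij}\,d\mu=\pi_ir_j$. Minimizing over the $r_j$ gives $2Q$. ∎

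## 4. NUMERICAL EXAMPLES

We evaluate the asymptotic formulas for the correlation matrix used in [1],

$$R=\begin{bmatrix}0.9&0.4&0.7&0.3\\0.4&0.3&0.5&0.4\\0.7&0.5&1.0&0.6\\0.3&0.4&0.6&0.9\end{bmatrix}.$$

Its eigenvalues are approximately $2.310$, $0.606$, $0.169$ and $0.01565$.

For zonal coding with $K=2$, formula (9) applies and gives $C\approx0.723+0.237=0.96$. The PCA error is about $0.185$ per vector. At $n=10^4$, the leading excess term is thus about $5\%$ of the total PCA error.

For entropy coding with $\theta=0.01$, all four components are sent. Formula (7) gives an excess of about $11.3\log n$ nats, compared with $5\log n$ in the lossless limit. Once $\theta$ exceeds $\lambda_4$, the growth becomes $\sqrt n$. By Theorem 2(b), its coefficient is of order $\sqrt{\theta-\lambda_4}$ just above this point.

## 5. CONCLUSIONS

The optimal local minimax cost of backward adaptation has been determined for linear transform coding of i.i.d. Gaussian sources with regular correlation matrices. It is logarithmic while every component is sent, and the recursion (19) attains it without probing. When a component is dropped it is $C\sqrt n$, and neither nonlinear decoding nor decoding delay lowers $C$. In zonal coding the optimum is approached by small random rotations of the weaker retained PCs.

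The results assume a known length, a fixed dimension, and coefficients that are unquantized or pass through a Gaussian test channel. Exact constants for actual scalar quantizers, for an unknown length, and at the critical water levels are left for future work.
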